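# How many partitions can the K-adaptability heuristic visit?

Claude

*Autonomous unpublished manuscript*

**Abstract** In stochastic K-adaptability, one chooses $k$ feasible solutions such that the expected cost of the best of them, over $l$ scenarios, is minimal. The heuristic of Buchheim and Pruente alternates between partitions of the scenarios and sets of solutions. We study the largest number of partitions it can visit before it stops or a subset becomes empty. The Stirling number $S_{l,k}$ is a trivial upper bound. We show that this bound is attained for $k=2$ and every $l$, and up to a constant factor for every fixed $k$, in both cases by Shortest Path instances of size polynomial in $l$. For fixed $d=l-k\ge1$ and lexicographic tie-breaking, the bound is off by a factor of order exactly $l$: the worst case is $\Theta(l^{2d-1})$. Finally, for all $k\le l$ the worst case is at least $S_{l,k}^{\,\varepsilon}$, where $\varepsilon>0$ is an absolute constant.

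## 1 Introduction

Let $X\subseteq\{0,1\}^n$ be the feasible set of a combinatorial optimization problem

$$\min\ \xi^\top x\quad\text{s.t. } x\in X, \tag{P}$$

and suppose that the cost vector will be one of $l$ scenarios $\xi_1,\dots,\xi_l\in\mathbb Q^n$. Following the K-adaptability idea of Bertsimas and Caramanis [3], one may prepare $k$ solutions and use the cheapest one once the scenario is known. With the probabilities absorbed into the cost vectors, minimizing the expected cost amounts to

$$\min\ \sum_{j=1}^l\min\{\xi_j^\top x_1,\dots,\xi_j^\top x_k\}\quad\text{s.t. } x_1,\dots,x_k\in X. \tag{mEm}$$

This problem was investigated by Buchheim and Pruente [4], see also [10]. It is a segmentation problem in the sense of Kleinberg et al. [6].

Two of the algorithms in [4] work with partitions of the scenario set. The first is exact and enumerates all $S_{l,k}$ partitions into $k$ non-empty subsets, where $S_{l,k}$ is the Stirling number of the second kind. The second is a heuristic: it computes an optimal solution for each subset, reassigns every scenario to its best solution, and repeats. The heuristic is very fast in experiments. However, Buchheim and Pruente observe that it may pass through all partitions, and they demonstrate this for $l=4$ and $k=2$, where there are seven [4, Example 1]. We ask whether this is an accident of small numbers. *How close can the heuristic come to complete enumeration, as a function of $l$ and $k$?*

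The heuristic is a relative of Maranzana's method for location problems [9] and of Lloyd's method for $k$-means clustering [7]. For the latter, Arthur and Vassilvitskii [2] gave $l$ points requiring $2^{\Omega(\sqrt l)}$ iterations. Vattani [11] improved this to $2^{\Omega(l)}$, using $k=\Theta(l)$ clusters. See [8] for a similar bound for the Hartigan–Wong method and [1] for a smoothed analysis. Lower bounds for Lloyd's method carry over to (mEm), by introducing one feasible solution for each possible centroid, and they are the strongest earlier bounds we know of. They do not address fixed $k$ or fixed $l-k$. Moreover, when $k$ is a fixed fraction of $l$, they stay far below $S_{l,k}=2^{\Theta(l\log l)}$.

**Contribution** Let $N_{l,k}$ be the largest number of partitions that the heuristic can visit before it stops or a subset becomes empty. We prove the following.

- $N_{l,2}=S_{l,2}=2^{l-1}-1$ for all $l\ge 2$.
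- $N_{l,k}\ge k^{l-3k-3}$ for $k\ge2$ and $l\ge3k+4$. Hence $N_{l,k}=\Theta(S_{l,k})$ for every fixed $k$.
- $N_{l,k}=\Theta(S_{l,k}/l)$ for every fixed $l-k\ge1$, if ties are broken lexicographically.
- $\log N_{l,k}=\Theta(\log S_{l,k})$, uniformly for all $k\le l$.

The first two results use Shortest Path instances of polynomial size. They imply that random start partitions do not improve the order of the worst case for fixed $k$. They also imply that for fixed $k\ge4$ the heuristic can be exponentially slower than an exact algorithm.

Our use of the Gray code for $k=2$ is inspired by the Klee–Minty cube [5], and counter-like constructions also underlie [2,11]. The difficulty in reaching $S_{l,k}$ is that a counter must waste almost nothing. For fixed $k$, even one auxiliary scenario per digit would lose an exponential factor.

**Outline** Section 2 contains the definitions and two tools. Section 3 deals with small $k$ and Section 4 with small $l-k$. Section 5 combines the constructions for arbitrary parameters, and Section 6 lists what remains open.

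## 2 Preliminaries

We write $[l]=\{1,\dots,l\}$, denote the $j$-th unit vector by $\mathbf 1_j$, and set $c(I)=\sum_{j\in I}c_j$. The subsets of a partition are called *blocks*.

One iteration of the heuristic works as follows. Every block $I$ of the current partition *selects* a minimizer $x(I)$ of $\sum_{j\in I}\xi_j^\top x$ over $X$. Then every scenario is assigned to its cheapest selected solution, and scenarios assigned to the same solution form a block of the next partition. In both steps, ties are broken by the lexicographic order on $X$. This rule matters only for Theorem 3, as no ties occur along the runs we construct.

**Definition 1** A *run* is a sequence of distinct partitions of $[l]$, each with exactly $k$ non-empty blocks, in which each partition arises from the previous one by one iteration. By $N_{l,k}$ we denote the maximum number of partitions in a run, over all $n$, $X$ and $\xi_1,\dots,\xi_l$.

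This definition does not depend on how an implementation treats empty blocks. Clearly $N_{l,k}\le S_{l,k}\le k^l$.

**Lemma 1** *We have $N_{l+1,k+1}\ge N_{l,k}$.*

**Proof** Replace $X$ by $(X\times\{0\})\cup\{\mathbf 1_{n+1}\}$ and give the new variable a sufficiently large cost in all old scenarios. Add the scenario $-\mathbf 1_{n+1}$ as a singleton block. It remains a singleton, and the other blocks behave as before. ∎

The *profile* of $x\in X$ is the vector $(\xi_1^\top x,\dots,\xi_l^\top x)$. In the absence of ties, the heuristic depends only on the set of profiles.

If the arcs of an acyclic digraph are labeled with vectors in $\mathbb Z^l$, we obtain a Shortest Path instance whose profiles are the label sums of the source–sink paths. Node potentials make all costs non-negative without affecting the heuristic. In particular, every finite set of vectors is the set of profiles of a bundle of parallel edges, which is also a Spanning Tree instance.

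In Section 3 we use profiles of a special form. An *anchored profile* is specified by

- a set $I\subseteq[l]$ and an *anchor* $a\in I$,
- a *value* $v$,
- a set $F\subseteq[l]\setminus\{a\}$ of *free* scenarios, with *prices* $\gamma_j$ for $j\in F$.

The scenarios outside $F\cup\{a\}$ are *locked*. Their prices are $\gamma_j=-M$ if $j\in I$ and $\gamma_j=M$ otherwise. The profile is

$$c=(v-L)\mathbf 1_a+\sum_{j\in I\setminus\{a\}}\gamma_j(\mathbf 1_j-\mathbf 1_a)+\sum_{j\notin I}\gamma_j\mathbf 1_j. \tag{1}$$

Here $M=3lV$ and $L=3lM$, where $V\ge1$ bounds all values and all prices of free scenarios in the instance in absolute value. For every set $J$ containing $a$, we have

$$c(J)+L=v+\gamma(J\setminus I)-\gamma(I\setminus J). \tag{2}$$

We say that $c$ *fits* $J$ if $a\in J$ and $I\triangle J\subseteq F$. In this case we call (2) the *offer* of $c$ for $J$.

**Lemma 2** *Assume that all profiles are anchored and that every block of the current partition is fitted by some profile.*

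*(a) Every block selects a fitting profile of minimum offer.*

*(b) A scenario stays in its block if it is the anchor of that block's profile or is locked in it. Every other scenario goes to a profile of lowest price among the selected profiles in which it is free.*

**Proof** If $c$ fits $J$, then $c(J)\le -L+lV$. If $c$ does not fit $J$ but its anchor lies in $J$, then each locked scenario in $I\triangle J$ contributes $M$ to (2), so $c(J)\ge-L-lV+M$. If the anchor is not in $J$, then $c(J)\ge-lM$. Both lower bounds exceed $-L+lV$, which proves (a).

Now let $c$ be selected by a block $J$. If $j\notin J$, then either $j$ is free and $|c_j|\le V$, or $c_j=M$. If $j\in J$, then either $j$ is free and $|c_j|\le V$, or $c_j\le-M$. For the anchor, the last inequality follows from $c_a\le V-L+lM$. This proves (b). ∎

## 3 Few Solutions

### 3.1 Two Solutions

We first show that the behavior seen in [4, Example 1] occurs for any number of scenarios.

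**Theorem 1** *For every $l\ge2$, we have $N_{l,2}=S_{l,2}=2^{l-1}-1$. This is attained by a Shortest Path instance on an acyclic digraph with $O(l^3)$ arcs and non-negative integer costs of polynomial encoding length.*

**Proof** Let $m=l-1$ and $T=2^m-1$. For $1\le t\le T$, write $t=\sum_{j=1}^m b_j2^{j-1}$ in binary and set $b_{m+1}=0$. Define

$$A_t=\{j\in[m]\mid b_j\ne b_{j+1}\},\qquad a(t)=\max\{j\mid b_j=1\},\qquad e(t)=\min\{j\mid b_j=0\}.$$

The sets $A_1,\dots,A_T$ are all non-empty subsets of $[m]$, listed in Gray code order. We have $a(t)\in A_t$ and $a(t)\neq e(t)$. For $t<T$, adding one to $t$ flips exactly $b_1,\dots,b_{e(t)}$, so $A_t\triangle A_{t+1}=\{e(t)\}$.

Let $c^t$ be the anchored profile with set $A_t$, anchor $a(t)$ and value $-2t$. For $t<T$, its only free scenario is $e(t)$, with price $1$ if $e(t)\in A_t$ and price $-1$ otherwise. The profile $c^T$ has no free scenario. One further profile $c^0$ has set $\{l\}$, anchor $l$ and value $0$, and all other scenarios are free in it at price $0$.

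Consider the partition $\{A_t,[l]\setminus A_t\}$. The second block contains $l$ and is thus fitted only by $c^0$. The first block is fitted by $c^t$, with offer $-2t$, and for $t\ge2$ by $c^{t-1}$, with offer $-2t+1$. No other profile fits it. By Lemma 2, the selected profiles are $c^t$ and $c^0$, and for $t<T$ exactly the scenario $e(t)$ changes its block. The run starting at $t=1$ therefore contains all partitions.

It remains to construct the graph. Fixing $a(t)$ and $e(t)$ amounts to prescribing some of the bits $b_j$. By (1), the profile $c^t$ is then a constant vector plus a sum of $m$ vectors, the $j$-th of which depends only on $(b_j,b_{j+1})$. These profiles are thus the path sums of a layered graph with $O(l)$ arcs, whose $j$-th layer has one node for each admissible value of $b_j$. We connect these $O(l^2)$ graphs, and one arc labeled $c^0$, in parallel. ∎

### 3.2 More Than Two Solutions

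For $k=2$, each block determines the whole partition, so its solution can be tailored to the next step. For $k\ge3$, a block may occur in exponentially many partitions and must select the same solution in all of them. We deal with this by letting one block act as a controller. It operates a counter in base $k$ while seeing only which digits are zero.

**Theorem 2** *For $k\ge2$ and $l\ge3k+4$, we have $N_{l,k}\ge k^{l-3k-3}$. This holds already for Shortest Path instances on series-parallel digraphs with $O(kl^2)$ arcs and non-negative integer costs of polynomial encoding length.*

**Proof** Let $m=l-3k-2$. The scenarios are $k$ anchors $a_0,\dots,a_{k-1}$, the *items* $1,\dots,m$, and the $2k+2$ *states*

$$Q=\{r,\ s_0,\ s_1,\ t_1,\dots,t_{k-1},\ u_1,\dots,u_{k-1},\ f\}.$$

The block containing $a_0$ is the *controller*, and the block containing $a_i$, $i\ge1$, is *store $i$*. The digit $\delta_j$ of item $j$ is the index of the anchor in its block. We set $\omega_j=(6l+6)k^{j-1}$.

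Every state $q$ has a home store $\beta(q)$. We set $\beta(t_i)=i$ and $\beta(u_i)=\max\{i-1,1\}$, and $\beta(q)=k-1$ for the other states. At any time, all states but one lie in the controller. The missing one is the *current state* and lies in its home store.

*Profiles of the stores.* Store $i$ has the following profiles with anchor $a_i$.

- The *open* profile has set $\{a_i\}$ and value $1$. Every item $j$ is free at price $i\omega_j$, and the states with home $i$ are free at price $-2$.
- For every $D\subseteq[m]$, there is a *closed* profile with set $\{a_i\}\cup D$ and value $i\omega(D)$. Only the states with home $i$ are free, at price $0$.

Suppose that store $i$ holds the items $D$. Exactly one closed profile fits, and it offers $i\omega(D)$. The open profile offers $i\omega(D)-1$ if the store holds the current state and $i\omega(D)+1$ otherwise. Hence the home of the current state is open, and all other stores are closed.

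*Profiles of the controller.* A *configuration* $(q,D)$ stands for the block $\{a_0\}\cup D\cup(Q\setminus\{q\})$, where $D\subseteq[m]$. Let $p=p(D)\ge0$ be maximal with $[p]\subseteq D$. A configuration is *valid* if it appears in the following table, where rows 4–7 additionally require $p\le m-2$.

| Row | State | Condition | Action | $g$ | $\tau$ |
|---|---|---|---|---|---|
| 1 | $r$ | $p=0$ | take $1$ | $\omega_1$ | $l$ |
| 2 | $r$ | $p\ge1$ | switch to $s_{p\bmod 2}$ (no action if $p=m$) | $0$ | $0$ |
| 3 | $s_b$ | $p\equiv b \pmod 2$, $1\le p<m$ | give $p$ | $0$ | $1$ |
| 4 | $s_b$ | $p\not\equiv b \pmod 2$ | switch to $t_1$ | $-(k-1)\omega_{p+1}$ | $2$ |
| 5 | $t_i$ | $p+2\notin D$ | take $p+2$, switch to $u_i$ | $-(k-1)\omega_{p+1}$ | $2i+1$ |
| 6 | $u_i$ | $p+2\notin D$, $i<k-1$ | switch to $t_{i+1}$ | $-(k-1)\omega_{p+1}$ | $2i+2$ |
| 7 | $u_i$ | $p+2\in D$ | give $p+2$ (only if $i\ge2$), switch to $f$ | $\omega_{p+1}+(i-1)\omega_{p+2}$ | $2i+2$ |
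| 8 | $f$ | $p\ge1$ | give $p$ | $\omega_{p+1}$ | $l-1-p$ |
| 9 | $f$ | $p=0$ | switch to $r$ | $\omega_1$ | $l-1$ |

Every valid configuration $I=(q,D)$ has a profile with set $I$, anchor $a_0$ and value $g(I)-6\tau(I)$. Its free scenarios are determined by its action:

- "take $j$" makes $j$ free at price $\beta(q)\omega_j-1$;
- "give $j$" makes $j$ free at price $\beta(q)\omega_j+1$;
- "switch to $q'$" makes $q$ free at price $-3$ and $q'$ free at price $1$.

*Every valid configuration selects its own profile.* Suppose that the profile of $I=(q,D)$ fits a valid configuration $J\ne I$. Since $J$ misses exactly one state, it arises from $I$ by performing the item move of the action, the switch, or both.

Let $\hat g$ equal $g(I)$, increased by $\beta(q)\omega_j$ if item $j$ was taken and decreased by $\beta(q)\omega_j$ if it was given. By (2), the offer of the profile of $I$ for $J$ is at least $\hat g-6\tau(I)-5$. We have $0\le\tau\le l$ and $\omega_1=6l+6$. The own profile of $J$ therefore makes a strictly smaller offer whenever one of the following holds:

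$$\text{(A)}\quad g(J)=\hat g\ \text{ and }\ \tau(J)>\tau(I),\qquad\qquad\text{(B)}\quad g(J)\le\hat g-\omega_1.$$

We check this according to the row of $I$, using $\omega_{j+1}=k\omega_j$ and $l-1-p\ge3k+1$.

- Row 1: we have $g(J)=0$ and $\hat g=k\omega_1$, so (B) holds.
- Rows 2, 4, 6, 9, and row 7 with $i=1$: the switch preserves $g$ and increases $\tau$, so (A) holds.
- Rows 3 and 8: giving $p$ decreases $p(D)$ by one. We get $g(J)=\hat g=-(k-1)\omega_p$ in row 3 and $g(J)=\hat g=\omega_p$ in row 8. In both cases (A) holds.
- Row 5: the item move alone gives an invalid configuration. The switch alone can only lead to row 6, with (A). Both together lead to row 7, with $\hat g=i\omega_{p+2}-(k-1)\omega_{p+1}=g(J)$, so (A) holds.
- Row 7 with $i\ge2$: the item move alone yields $g(J)=\hat g-k\omega_{p+1}$, and the switch alone yields $g(J)=\hat g-(i-1)\omega_{p+2}$. In both cases (B) holds. Both together yield $g(J)=\hat g=\omega_{p+1}$, with (A).

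*The run.* By Lemma 2(b), an iteration has exactly the following effects. "Give $j$" moves $j$ to the open store. "Take $j$" moves $j$ to the controller if $j$ lies in the open store, and does nothing otherwise. A switch changes the current state as prescribed.

Suppose that the controller is in row 2 with $p<m$. Then $j=p+1\ge2$ is the first position with $\delta_j\neq0$, and the following happens.

1. Rows 2–4 move item $j-1$ to store $k-1$. Afterwards $j=p(D)+2$, and this remains true whether or not the controller holds $j$.
2. Rows 5 and 6 open the stores $1,2,\dots$ in turn, until item $j$ is taken from store $\delta_j$.
3. Row 7 gives item $j$ to the preceding store, or keeps it if it came from store 1.
4. Rows 8 and 9 move the items $j-2,\dots,1$ to store $k-1$.
5. Row 1 takes item 1 back, so the controller is in row 2 again.

In total, $\delta_j$ has decreased by one and $\delta_2,\dots,\delta_{j-1}$ have changed from $0$ to $k-1$. Hence the number $\sum_{i=2}^m\delta_ik^{i-2}$ has decreased by one. Start in state $r$ with $\delta_1=0$ and all other digits equal to $k-1$. The heuristic then visits row 2 with $k^{m-1}=k^{l-3k-3}$ different digit vectors and stops. No block becomes empty, since anchors never move.

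*The graph.* Fix the state, the number $p$, and whether $p+2\in D$. This determines the value, the free scenarios and their prices. Each item $j\ge p+3$ is locked. By (1), it contributes $M(\mathbf 1_{a_0}-\mathbf 1_j)$ or $M\mathbf 1_j$ to the profile, independently of the other items. These profiles are thus the path sums of one arc followed by at most $m$ pairs of parallel arcs.

The closed profiles of store $i$ form such a chain as well, where holding item $j$ contributes $M(\mathbf 1_{a_i}-\mathbf 1_j)+i\omega_j\mathbf 1_{a_i}$. Each open profile is a single arc. We connect all $O(kl)$ chains in parallel. ∎

### 3.3 Consequences

Since $S_{l,k}\le k^l$, Theorem 2 immediately gives

**Corollary 1** *For fixed $k\ge 2$ and $l\to\infty$, we have $N_{l,k}=\Theta(S_{l,k})=\Theta(k^l)$. For $2\le k=o(l)$, we have $N_{l,k}=S_{l,k}^{\,1-o(1)}$.*

A run that covers a constant fraction of all partitions cannot be avoided by choosing the start at random.

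**Corollary 2** *For fixed $k\ge2$, there are Shortest Path instances of size polynomial in $l$ on which a uniformly random start partition with $k$ blocks leads to $\Omega(k^l)$ iterations in expectation.*

**Proof** With probability bounded away from zero, the start partition lies in the first half of the run of Theorem 2. ∎

For comparison, (mEm) can be solved exactly by calling an oracle for (P) once for each of the $2^l-1$ possible blocks and then applying the standard dynamic program over subsets, which takes $O(k3^l)$ operations. For every fixed $k\ge4$, the heuristic is exponentially slower than this exact method on the instances of Theorem 2.

## 4 Many Solutions

We now fix $d=l-k\ge1$. This is the regime in which enumeration is polynomial [4, Theorem 1]. Here $S_{l,k}=\Theta(l^{2d})$, and almost all partitions consist of $d$ pairs and $l-2d$ singletons.

### 4.1 Upper Bound

In this regime the heuristic must miss almost all partitions. The reason is that singletons never move, and each scenario can join only a few of them.

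**Theorem 3** *For fixed $d\ge1$ and lexicographic tie-breaking, we have $N_{l,l-d}=O(l^{2d-1})$.*

**Proof** Each scenario $a$ ranks $X$ by the cost $\xi_a^\top x$, with ties broken lexicographically. Sort the scenarios $e\in[l]$ by the position of $x(\{e\})$ in this ranking, breaking ties arbitrarily. Call $\{a,e\}$ a *marked pair* if $e\ne a$ is among the first $2d+1$ of them. There are at most $(2d+1)l$ marked pairs.

Let $U_t$ be the union of the non-singleton blocks of the $t$-th partition of a run. Then $|U_t|\le2d$. We claim that either $U_{t+1}\subseteq U_t$ or $U_{t+1}$ contains a marked pair.

Let $e\in U_{t+1}\setminus U_t$. The solutions selected in iteration $t$ are pairwise distinct, as the next partition has $k$ blocks. Scenario $e$ is assigned to $x(\{e\})$, which is its first choice in $X$. Since $e\in U_{t+1}$, some $a\neq e$ is assigned to this solution as well. Then $a$ strictly prefers $x(\{e\})$ to $x(\{e'\})$ for all $e'\notin U_t\cup\{e\}$. Hence $\{a,e\}\subseteq U_{t+1}$ is marked, which proves the claim.

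By induction, each $U_t$ is contained in $U_1$ or in a set of size at most $2d$ that contains a marked pair. This leaves $O(l^{2d-1})$ possibilities for $U_t$. Each of them belongs to a number of partitions bounded in terms of $d$. ∎

### 4.2 Lower Bound

To match Theorem 3, we need a counter with $2d-1$ digits, each of range $\Omega(l)$. We store two digits in each of $d-1$ pairs. The last pair represents the fastest digit and also carries out all updates.

**Theorem 4** *For all $d\ge1$ and $l\ge40d$, we have*

$$N_{l,l-d}\ge\Big(\frac{l}{8d}\Big)^{2d-1}.$$

*This holds already for Shortest Path and Spanning Tree instances with $O(l^2)$ parallel edges.*

**Proof** Let $B$ be the largest even number with $4d(B+1)\le l$. Then $B-2\ge l/(4d)-5\ge l/(8d)$. Set $R=2d-2$, $w_r=(5B)^{r+1}$ and $\mu=2Bw_R$.

*Scenarios.* There are *tracks* $0,\dots,R$. Each track is a directed cycle of $2(B+1)$ scenarios, whose *heights* in cyclic order are $B,B-1,\dots,0,B,B-1,\dots,0$. We write $e^+$ for the successor of $e$. For $e$ on track $r$, let $\operatorname{val}(e)$ be its height multiplied by $w_r$.

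The two scenarios of height $B$ on a track are its *tokens*. One has color 0 and the other has color 1. On the tracks $r\ge1$, the scenarios of heights $1,\dots,B-2$ are *digits*, colored by the parity of their height. Track 0 has no digits. Scenarios on no track will always be singletons.

There are *slots* $1,\dots,R$, where slot $r$ holds either a digit of track $r$ or a token of track $r-1$. For these possible contents of slot $r$, we define the following.

- A digit $z$ has $\pi(z)=\operatorname{val}(z)+7$. It *requests* the token of track $r-1$ of the same color.
- A token $h$ has $\pi(h)=0$. It *requests* all digits of track $r$ of the opposite color.

*Profiles.* We list five types of blocks and give one profile $c$ for each listed block. All entries not specified are $4\mu$.

1. A *singleton* $\{e\}$ has $c_e=-\mu$. If $e=a^+$, then $c_a=\mu+\operatorname{val}(a)$.
2. A *register* $\{e,e'\}$ consists of possible contents of the slots $2i-1$ and $2i$, for some $i\le d-1$. It has $c_e=\pi(e)$ and $c_{e'}=\pi(e')$. Moreover, $c_y=\pi(y)+1$ for all $y$ requested by $e$ or $e'$.
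3. A *station* $\{o,h\}$ consists of a token $h=o^+$ of some track $r$ and its predecessor. It has $c_o=-3$ and $c_h=2$. Moreover, $c_z=\operatorname{val}(z)+6$ for all digits $z$ of track $r+1$, if $r<R$.
4. A *delivery* $\{a,z\}$ consists of a digit $z=a^+$ of some track $r$ and its predecessor. It has $c_a=w_r-10$ and $c_z=\operatorname{val}(z)+9$. Moreover, $c_h=-1$ for both tokens $h$ of track $r-1$.
5. A *jump pair* $\{s,e\}$ has $c_s=1-\mu$ and $c_e=\mu+\operatorname{val}(e)+1$. There are three kinds:
   - (i) $e=s^+$ is neither a digit nor a token;
   - (ii) $s$ has height 0 on track $r-1$, and $e$ is a digit of track $r$;
   - (iii) $s^+$ is a digit of track $r$, and $e$ is a token of track $r-1$.

No block is listed twice. Indeed, stations, deliveries and kind (i) partition the pairs of consecutive scenarios. No register is such a pair, since the neighbors of a token are not digits. Kind (ii) contains a scenario of height 0, which registers and kind (iii) do not. Finally, no register consists of a token and a non-token of the next track.

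*Every listed block selects its own profile.* For singletons this is clear, since $-\mu$ is the unique smallest entry in each coordinate. Under its own profile, a listed pair has the following cost:

- $\pi(e)+\pi(e')$ for a register;
- less than $\operatorname{val}(a)$ for a consecutive pair $\{a,a^+\}$;
- $\operatorname{val}(e)+2$ for kind (ii);
- $Bw_{r-1}+2<w_r-11$ for kind (iii).

All these costs are below $\mu$, while a pair with an unspecified entry costs at least $3\mu$. So for each profile we only need to consider the other listed pairs on which both entries are specified.

- For a jump pair profile, there is no such pair.
- A singleton profile gives the pair $\{a,a^+\}$ the cost $\operatorname{val}(a)$.
- A register profile specifies only digits and tokens. It gives any other register at least one more than that register's own cost. It gives a delivery $\{a,z\}$ a cost above $\operatorname{val}(a)$, and a pair of kind (iii) a cost above $w_r$.
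- The profile of a station $\{o,h\}$ on track $r-1$ gives the pair $\{o,z\}$ of kind (ii) the cost $\operatorname{val}(z)+3$. It gives a pair $\{z,h\}$ of kind (iii) a cost above $w_r$, and a delivery $\{a,z\}$ a cost above $\operatorname{val}(a)$.
- The profile of a delivery $\{a,z\}$ on track $r$ gives the pairs $\{a,h\}$ and $\{z,h\}$, which can only be of kind (iii), a cost of at least $w_r-11$.

In each case, the pair's own profile is strictly cheaper.

*Single iterations.* Each partition of our run consists of $d-1$ registers filling all slots, one further listed pair called the *head*, and singletons. It thus has $l-d$ blocks. Singletons never move. The content of a slot costs at least $\mu$ in all singleton profiles and in the profiles of the other registers present, so it can only move to the head. Comparing entries gives the following rules, in each of which no other scenario moves.

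- **(J)** Let the head be a jump pair $\{s,e\}$, where $e^+$ is a singleton and no slot content requests $e$. Then $e$ joins $e^+$, and the new head is $\{e,e^+\}$.
- **(S)** Let the head be a station $\{o,h\}$ of track $r-1$, and let slot $r$ hold a digit $z$ of the same color as $h$. Then $h$ and $z$ change places, as $1<2$ and $\operatorname{val}(z)+6<\operatorname{val}(z)+7$.
- **(D)** Let the head be a delivery $\{a,z\}$ of track $r$, and let slot $r$ hold a token $h$ of the color opposite to that of $z$. Then $h$ and $z$ change places, as $-1<0$ and $\operatorname{val}(z)+8<\operatorname{val}(z)+9$.

*The run.* Initially, the head is $\{h,h^+\}$, where $h$ is the token of color 1 on track 0. Each slot $r$ holds the first digit after the token of color 1 on track $r$. This digit has height $B-2$ and color 0. By (J), the head travels along track 0 until it is a station.

When the head becomes a station $\{o,h\}$ of track $r-1$, for $1\le r\le R$, a *call of level $r$* begins. At this moment the slots below $r$ hold tokens and the other slots hold digits. The digit $z$ in slot $r$ has the color of $h$, as we verify below. The call proceeds as follows.

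1. By (S), the token $h$ enters slot $r$ and the head becomes $\{o,z\}$.
2. Since $h$ does not request $z$, rule (J) produces the head $\{z,z^+\}$. If $z$ has height at least 2, this is a delivery. Otherwise, (J) leads to a station $\{o',h'\}$ of track $r$. For $r=R$, the heuristic stops there. For $r<R$, a call of level $r+1$ follows. It ends with the head $\{h',h'^+\}$, which (J) turns into a delivery.
3. The head is now a delivery $\{a,z'\}$, where $z'$ is the next digit after $z$. As $B$ is even, $z'$ and $z$ have opposite colors. By (D), the digit $z'$ enters slot $r$ and the head becomes $\{a,h\}$.
4. Since $z'$ does not request $h$, rule (J) produces the head $\{h,h^+\}$, and the call ends.

Whenever (J) is applied to a scenario $e$, no slot holds a scenario of the track of $e$, so $e^+$ is indeed a singleton. Successive calls of level $r$ meet successive tokens of track $r-1$ and successive digits of track $r$. Both sequences begin with color 0 and alternate, so the colors in step 1 always agree.

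Every $(B-2)$-th call of level $r<R$ starts a call of level $r+1$, and the heuristic stops in the $(B-2)$-th call of level $R$. Hence the head travels $(B-2)^R$ times along half of track 0, passing $B+1$ partitions each time. This also holds for $R=0$, where the heuristic stops at the first station. As the iteration is deterministic and reaches a fixed point, no partition is repeated. The run thus contains at least $(B-2)^{2d-1}$ partitions. There are at most $l+\binom l2$ profiles, which we realize by parallel edges. ∎

**Corollary 3** *For fixed $d\ge1$ and lexicographic tie-breaking, $N_{l,l-d}=\Theta(l^{2d-1})=\Theta(S_{l,l-d}/l)$.*

## 5 Arbitrary Parameters

Together, the three constructions show that the worst case of the heuristic is polynomially related to complete enumeration for every choice of $l$ and $k$.

**Theorem 5** *There is an absolute constant $\varepsilon>0$ such that $S_{l,k}^{\,\varepsilon}\le N_{l,k}\le S_{l,k}$ for all $1\le k\le l$.*

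**Proof** We may assume $2\le k<l$, as otherwise $S_{l,k}=1$. Let $d=l-k$ and $\kappa=\min\{k,d\}$, so that $k\le\kappa l/d$. A partition is determined by choosing the $d$ scenarios that are not the minimum of their block and assigning each of them to one of the $k$ minima. Hence $S_{l,k}\le\binom ld k^d\le(3lk/d)^d$, and

$$\log S_{l,k}\le d\log3+2d\log(l/d)+d\log\kappa.$$

We show that each of the three terms is $O(\log N_{l,k})$.

By Lemma 1 and Theorem 1, we have $N_{l,k}\ge N_{d+2,2}\ge2^d$. This settles the first term. It also settles the second if $l/d<64$ and the third if $\kappa<100$.

If $l/d\ge64$, then Theorem 4 gives $N_{l,k}\ge(l/(8d))^d\ge(l/d)^{d/2}$.

If $\kappa\ge100$, set $k'=\lfloor\kappa/8\rfloor\ge\sqrt\kappa$. Then Lemma 1 and Theorem 2 give

$$N_{l,k}\ge N_{d+k',k'}\ge (k')^{d-2k'-3}\ge\kappa^{d/4}.\qquad ∎$$

## 6 Conclusion

The example of Buchheim and Pruente reflects the true worst case for fixed $k$. On Shortest Path instances of polynomial size, their heuristic can visit all partitions for $k=2$ and a constant fraction of them for larger fixed $k$. For fixed $l-k\ge1$, as long as no block becomes empty, the largest possible fraction is of order $1/l$.

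We have not determined the constant factors. In particular, we do not know whether $N_{l,k}/S_{l,k}$ tends to one for fixed $k\ge3$. It also remains open whether Theorems 1 and 2 hold for instances of polynomial size when the underlying problem is the Spanning Tree Problem or the Unconstrained Binary Optimization Problem.
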